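# A Short Convergence Proof for the Quasicentral Path Method in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Argáez, Mendez, and Velázquez proposed an interior-point method that follows the quasicentral path, and gave a convergence theory assuming bounded iterates. For fixed $\mu>0$, limit points of the inner loop lie on the quasicentral path. If $\mu\to0$, limit points of the outer loop solve the primal and dual problems. We give a short, self-contained proof of both statements, for a constraint matrix of full row rank and fixed step and neighborhood parameters. One scalar inequality turns the linesearch test into a contraction, and another bounds the optimality error in terms of $\mu$. The boundedness assumption is not needed. The same contraction shows that every inner loop terminates when the primal and dual problems are both feasible.

**Keywords:** Linear programming, interior-point methods, quasicentral path, merit function, global convergence.

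## 1 Introduction

Primal-dual interior-point methods have a well-developed theory, for which the book of Wright [11] is a standard reference. Many descend from the algorithm of Kojima, Mizuno, and Yoshise [8]. Convergence from infeasible starting points was studied by Kojima, Megiddo, and Mizuno [7] and by Gill, Murray, Ponceleón, and Saunders [6], among others. In nonlinear programming, Argáez and Tapia [2] guided the iterates by the quasicentral path, which is obtained by dropping the dual equation from the definition of the central path.

Argáez, Mendez, and Velázquez [1] adapted this strategy to linear programming. Their main result is a global convergence theorem in two parts [1, Theorems 6.1 and 6.2], and theirs is the only proof of it that we know. Assuming bounded iterates, they bound the Newton directions and step lengths, invoke a limit property of linesearch methods, and then remove the weights from the limiting relation. For the outer loop they remove the weights again and recover the dual variable by a closed range argument.

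In this work we subtract from the merit function its minimum value and observe that the linesearch test then reduces it by the factor $1-\beta\alpha$. Here $\alpha$ is the step length and $\beta$ is the constant in the test. Feasibility and centrality therefore follow together as soon as the step lengths have an infinite sum, and a single limit point ensures this. For the outer loop, it is enough to expand a square in the proximity test. No linesearch convergence theorem and no result of [1] is used. Our step estimate also covers the backtracking, whereas the argument in [1] addresses only the distance to the boundary.

The tools are classical, and our contribution is their use to shorten this proof. Inequality (8) is the logarithmic case of a standard estimate for kernel functions (see Bai, El Ghami, and Roos [4]). Obtaining a contraction by comparing slope with function value goes back to Polyak [9]; for residual contraction in damped Newton methods, see Polyak and Tremba [10]. Property 4.2 is the usual estimate for the rule of Armijo [3].

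One could also treat the inner loop by adapting the textbook stationarity proof for Armijo's rule [5, Section 1.2] to the positive orthant. That route needs a bound on the Newton directions, as ours does, followed by an argument by contradiction through nested subsequences. The contraction replaces that argument with a direct estimate. It also gives a rate for bounded iterates, and it remains useful when there is no limit point.

### 1.1 Outline

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the contraction and the step estimate, and Section 5 bounds the error at points that pass the proximity test. Section 6 deduces the convergence theorems, and Section 7 concludes.

## 2 Problem Formulation

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The primal and dual problems are

$$\min\{c^Tx:\ Ax=b,\ x\ge0\}, \tag{1}$$

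$$\max\{b^Ty:\ A^Ty+z=c,\ z\ge0\}. \tag{2}$$

Write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$. Norms are Euclidean. A triple $(x,y,z)$ solves both problems if it satisfies the KKT conditions

$$Ax=b,\qquad A^Ty+z=c,\qquad XZe=0,\qquad (x,z)\ge0. \tag{3}$$

For $\mu>0$, define the residuals

$$e_p=b-Ax,\qquad e_d=c-A^Ty-z,\qquad e_c=\mu e-XZe.$$

A point $v=(x,z)$ is *positive* if all its components are positive. It is on the *quasicentral path*, with parameter $\mu$, if

$$Ax=b,\qquad XZe=\mu e,\qquad (x,z)>0. \tag{4}$$

## 3 The Path-Following Algorithm

We restate the method of [1]. Fix $\tau,\gamma\in(0,1)$, $\epsilon>0$, and $\beta=10^{-4}$. The merit function $\Phi_\mu$ and the proximity measure $\delta_\mu$ are given in Definition 4.1.

**Algorithm 1**

**Step 1.** Take $\mu>0$, $y=0$, and a positive point $v=(x,z)$ with $\|e_d\|\le\|e_p\|$.

**Step 2.** Compute $\Delta v=(\Delta x,\Delta z)$ and $\Delta y$ from

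$$A\Delta x=e_p,\qquad A^T\Delta y+\Delta z=e_d,\qquad Z\Delta x+X\Delta z=e_c. \tag{5}$$

**Step 3.** Put $\tilde\alpha=\min(1,\tau\hat\alpha)$, where $\hat\alpha=\sup\{\alpha\ge0: v+\alpha\Delta v>0\}\in(0,\infty]$.

**Step 4.** Let $\alpha$ be the first of $\tilde\alpha/2,\ \tilde\alpha/4,\dots$ that satisfies

$$\Phi_\mu(v+\alpha\Delta v)\le\Phi_\mu(v)+\beta\alpha\nabla\Phi_\mu(v)^T\Delta v. \tag{6}$$

Add $\alpha(\Delta x,\Delta y,\Delta z)$ to $(x,y,z)$.

**Step 5.** If $\delta_\mu(v)>\gamma\mu$, return to Step 2.

**Step 6.** Stop if $(2\|e_p\|+x^Tz)/(1+\|b\|)<\epsilon$. Otherwise choose a new $\mu>0$ and return to Step 2.

Steps 2–5, with $\mu$ fixed, form the *inner loop*. The points that reach Step 6 are the *outer iterates*.

**Remark 3.1.** In [1] the variable $y$ is implicit, and $e_p$ and $e_d$ are updated by multiplication by $1-\alpha$. By Property 3.1, this gives the same iterates. Our proofs also apply if Step 4 tries $\tilde\alpha$ first, or if $\tau$ and $\gamma$ vary in $(0,1)$ while staying bounded away from zero.

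**Property 3.1.** *System (5) is nonsingular at every positive point. Each step multiplies $e_p$ and $e_d$ by $1-\alpha$, so $\|e_d\|\le\|e_p\|$ at every iterate.*

*Proof.* If the right-hand side of (5) is zero, then

$$0=-\Delta x^TA^T\Delta y=\Delta x^T\Delta z=-\Delta x^TX^{-1}Z\Delta x.$$

Hence $\Delta x=\Delta z=0$, and $\Delta y=0$ because $A$ has rank $m$. The second assertion follows from the first two equations of (5). $\square$

## 4 Merit Function and Global Properties

**Definition 4.1.** *For $\mu>0$ and a positive point $v=(x,z)$, let*

$$\Phi_\mu(v)=\tfrac12\|e_p\|^2+\sum_{i=1}^n\big(x_iz_i-\mu\ln(x_iz_i)\big),\qquad
\delta_\mu(v)=\|e_p\|^2+\sum_{i=1}^n\frac{(x_iz_i-\mu)^2}{x_iz_i}.$$

When $\mu$ is fixed we write $\delta=\delta_\mu$. Test (6) is unchanged if $\Phi_\mu$ is replaced by $\Psi=\Phi_\mu-n\mu(1-\ln\mu)$, that is, by

$$\Psi(v)=\tfrac12\|e_p\|^2+\sum_{i=1}^n\psi(x_iz_i),\qquad \psi(t)=t-\mu-\mu\ln(t/\mu). \tag{7}$$

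Since $\psi(\mu)=0$ and $\psi'(t)=(t-\mu)/t$, the function $\psi$ is positive for $t\ne\mu$. Thus $\Psi\ge0$, with equality exactly on the quasicentral path. Note also that $\psi(t)\to\infty$ as $t\to0$ or $t\to\infty$.

**Property 4.1 (Contraction).** *We have $\nabla\Psi(v)^T\Delta v=-\delta(v)$, and every accepted step satisfies*

$$\Psi(v+\alpha\Delta v)\le(1-\beta\alpha)\Psi(v).$$

*Proof.* By (5), the derivatives of $e_p$ and $x_iz_i$ along $\Delta v$ are $-e_p$ and $\mu-x_iz_i$. The chain rule gives the first assertion. From $\ln(t/\mu)\ge1-\mu/t$ we get

$$\psi(t)\le\frac{(t-\mu)^2}{t}. \tag{8}$$

Hence $\Psi\le\delta$, and (6) gives the second assertion. $\square$

**Property 4.2 (Step length).** *Fix $\mu>0$ and a compact set $K$ of positive points. There is $a>0$ such that, in every iteration starting at a point of $K$, Step 4 ends with $\alpha\ge a$.*

*Proof.* All constants below are uniform over $v\in K$. By Property 3.1 and continuity, the inverse of the matrix of (5) is bounded on $K$. The products $x_iz_i$ and the function $\delta$ are bounded there too. Using $\|e_d\|\le\|e_p\|$, we obtain

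$$\|\Delta v\|^2\le C_1\big(\|e_p\|^2+\|e_c\|^2\big)\le C_2\,\delta(v)\le C_3.$$

So for some $s\in(0,1]$, the points $v+\alpha\Delta v$ with $0\le\alpha\le s$ lie in a fixed compact set of positive points. The Hessian of $\Psi$ is bounded on that set, and Taylor's formula gives

$$\Psi(v+\alpha\Delta v)\le\Psi(v)-\alpha\delta(v)+C_4\alpha^2\delta(v),\qquad 0\le\alpha\le s.$$

Decrease $s$ so that $C_4s\le1-\beta$. Then every $\alpha\in(0,s]$ passes (6), and $\tilde\alpha\ge\tau s$. The accepted step is either the first trial or half of a rejected one, so it is at least $a=\tau s/2$. $\square$

Taking $K=\{v\}$ shows in particular that every iteration is well defined.

## 5 Proximity to the Quasicentral Path

The test in Step 5 controls the optimality error without any bound on the iterates.

**Property 5.1.** *If $v$ is positive and $\delta_\mu(v)\le\gamma\mu$, then*

$$\|e_p\|^2+x^Tz\le(2n+\gamma)\mu. \tag{9}$$

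*Proof.* Apply $(t-\mu)^2/t\ge t-2\mu$ to each term of the sum in $\delta_\mu$. $\square$

## 6 Global Convergence Theory

The next two theorems contain Theorems 6.1 and 6.2 of [1], without the assumption that the iterates are bounded.

**Theorem 6.1.** *Fix $\mu>0$, and let $\{v^k\}$ be generated by the inner loop of Algorithm 1 with its exit test switched off. If $v^*$ is any limit point of this sequence, then $\Psi(v^k)\to0$, and $v^*$ is positive and lies on the quasicentral path (4).*

*Proof.* By Property 4.1,

$$\Psi(v^k)\le\Psi(v^0)\exp\Big(-\beta\sum_{j<k}\alpha_j\Big). \tag{10}$$

The set

$$K=\{v>0:\ \|v\|\le\|v^*\|+1,\ \Psi(v)\le\Psi(v^0)\}$$

is compact, because the bound on $\Psi$ keeps every product $x_iz_i$ away from zero. It contains a subsequence converging to $v^*$, so $v^*\in K$. By Property 4.2, infinitely many steps satisfy $\alpha_j\ge a>0$. Now (10) gives $\Psi(v^k)\to0$, and hence $\Psi(v^*)=0$. $\square$

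**Theorem 6.2.** *Let $(x^k,y^k,z^k)$ be an infinite sequence of outer iterates of Algorithm 1, with the stopping test of Step 6 switched off and with parameters $\mu_k\to0$. Then*

$$Ax^k-b\to0,\qquad A^Ty^k+z^k-c\to0,\qquad X^kZ^ke\to0. \tag{11}$$

*If $(x^k,z^k)\to(x^*,z^*)$ along a subsequence, then $y^k$ converges along that subsequence to a vector $y^*$, and $(x^*,y^*,z^*)$ satisfies the KKT conditions (3).*

*Proof.* The limits (11) follow from (9), the positivity of the iterates, and $\|e_d^k\|\le\|e_p^k\|$. Along the subsequence,

$$y^k=(AA^T)^{-1}A(c-z^k-e_d^k)\ \longrightarrow\ (AA^T)^{-1}A(c-z^*)=:y^*.$$

Passing to the limit in (11) and in $(x^k,z^k)>0$ gives (3). $\square$

This completes the proof of the main result.

**Comment 6.1.** The convergence of $y^k$ in [1] is also along the chosen subsequence, which is relabeled in the proof there. The condition $\mu_k\to0$ is likewise a hypothesis of the theorem in [1]; we make no claim about a particular rule for updating $\mu$. If the inner iterates are bounded, as [1] assumes, then one compact set of positive points contains them all, and (10) gives the geometric rate $\Psi(v^k)\le\Psi(v^0)\exp(-\beta ak)$.

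**Comment 6.2.** Theorem 6.1 would fail, even for bounded iterates, if $\tau$ could be made arbitrarily small at each iteration. Take $A=(1\ \ 1)$, $b=1$, and $c=x^0=z^0=(1,1)^T$. Then $\Delta x_1+\Delta x_2=e_p<0$ throughout, so $\hat\alpha$ is finite. We can therefore choose $\tau_k$ so that $\alpha_k(1+\|\Delta v^k\|)\le2^{-k-2}$. The iterates then converge, while $|e_p^k|\ge1/2$.

We close with a further consequence of (10), which is not needed for the theorems above. Its proof uses an orthogonality relation familiar from infeasible interior-point methods (see [7] and [11, Chapter 6]).

**Corollary 6.1.** *Suppose that the sequence in Theorem 6.1 has a limit point, or that (1) and (2) are both feasible. Then $\delta(v^k)\to0$, so the inner loop with its exit test restored ends after finitely many steps.*

*Proof.* It suffices to show $\Psi(v^k)\to0$, since this forces $e_p^k\to0$ and $x_i^kz_i^k\to\mu$. Theorem 6.1 settles the first case.

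In the second case, let $(\bar x,\bar y,\bar z)$ be feasible. By (10) we may assume $\sum_j\alpha_j<\infty$ and, after discarding finitely many iterates, $\sum_j\alpha_j\le1/2$. Then $\theta_k=\prod_{j<k}(1-\alpha_j)\in[1/2,1]$. By Property 3.1, the point

$$(x',y',z')=\theta_k(x^0,y^0,z^0)+(1-\theta_k)(\bar x,\bar y,\bar z)$$

has the same primal and dual residuals as the $k$th iterate. Thus $x^k-x'\in\ker A$ is orthogonal to $z^k-z'\in\operatorname{range}A^T$, and

$$\tfrac12\big((z^0)^Tx^k+(x^0)^Tz^k\big)\le (z')^Tx^k+(x')^Tz^k=(x^k)^Tz^k+(x')^Tz'.$$

The right-hand side is bounded, because $\Psi(v^k)\le\Psi(v^0)$ and $(x',z')$ stays on a fixed segment. Since $v^0$ and $v^k$ are positive, $\{v^k\}$ is bounded. It therefore has a limit point, and Theorem 6.1 applies. $\square$

## 7 Conclusions

The global convergence theorem of [1] follows from a standard step estimate and two lower bounds for $(t-\mu)^2/t$. The bound by $\psi(t)$ makes the inner loop contract the merit function, and the bound by $t-2\mu$ controls the outer iterates. The argument does not assume bounded iterates. It also shows that primal and dual feasibility suffice for every inner loop to terminate.
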